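# Limits on the Horizon of Uniform Confidence Bands in Difference-in-Differences with Few Treated Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

With few treated clusters, uniform event-study bands can be built by rescaling the errors of the controls with a matrix model for heteroskedasticity. We determine the order of the largest horizon $K$ that $N_0$ controls can support in the model of Alvarez and Ferman (2023). We assume a common adoption date, well-conditioned covariances, and standardized errors with $p>8$ bounded moments in every direction. Control sizes take finitely many values, two of which are well represented, and some treated size is not among them. If $K/N_0$ is below a small constant, a uniformly valid band has width of order $\sqrt{\log K}$ under Gaussian errors, and oracle width if $K/N_0\to0$. If $K/N_0$ is above a large constant, every uniformly valid band has polynomially large width at some Gaussian distribution. When $K\ge N_0^{1+\delta}$, that width is of order $K^{1/p}$, which Markov's inequality delivers without estimating the error distribution.

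## 1 Introduction

When few clusters are treated, their errors remain in the Difference-in-Differences (DID) estimator no matter how many controls are added. Conley and Taber (2011) learn the distribution of these errors from the controls, and Ferman and Pinto (2019) first correct for differences in cluster size. Alvarez and Ferman (2023), henceforth AF, bring this approach to event studies. They write the error path of a cluster as a size-dependent matrix times a vector with a common, unknown distribution, and obtain uniform confidence bands. See Alvarez, Ferman and Wüthrich (2025) for a survey.

The theory in AF holds the number of horizons $K$ fixed as the number of controls $N_0$ grows. With monthly data on states, however, $K$ can easily exceed $N_0$. This is harmless for exchangeable units, because one can rank the largest error along each path (Liu and Xu, 2026). It is also harmless under normality, where a Bonferroni band has width of order $\sqrt{\log K}$. We know of no result on growing horizons that allows both matrix heteroskedasticity and an unknown error distribution.

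In this note, we show that the combination has a threshold at $K\asymp N_0$. We use the variance function of AF's leading example, a common adoption date and $p>8$ moments. Control sizes take finitely many values, and some treated size is not among them. Our main result is a lower bound that applies to every band. Once $K$ is a large multiple of $N_0$, uniform validity forces a width of nearly $K^{1/p}$ *even at a Gaussian distribution*. We then construct a band of Gaussian width $O(\sqrt{\log K})$ for $K$ up to a small multiple of $N_0$, provided two control sizes are well represented. There is no logarithmic gap between the two ranges.

## 2 Setting

Units $1,\dots,N_1$ are treated in periods $t^*+1,\dots,t^*+K$, where $t^*\ge1$, and $N_0$ other units are never treated. Untreated outcomes are $y_{i,t}(0)=\theta_i+\gamma_t+\eta_{i,t}$, with unrestricted fixed effects. Treatment adds a fixed vector $\boldsymbol\alpha_j\in\mathbb R^K$ to the post-treatment outcomes of unit $j$. The target is the event-study path $\bar{\boldsymbol\alpha}=N_1^{-1}\sum_j\boldsymbol\alpha_j$.

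Let $V_i\in\mathbb R^K$ stack the post-treatment outcomes of unit $i$ minus its pre-treatment average. Let $W_i$ be the same transformation of its errors. Unit $i$ has a known, nonrandom size $Z_i\in\{1,2,\dots\}$.

**Assumption 1 (Sizes).** The number $N_1$ and the treated sizes are fixed. Control sizes belong to a fixed finite set $\mathcal Z$.

**Assumption 2 (Scale model).** Units are independent, and
$$W_i=H(Z_i)\xi_i,\qquad H(z)=\Sigma(z)^{1/2},\qquad \Sigma(z)=\Lambda_0+\Lambda_1/z,$$
where $I\preceq\Lambda_0\preceq\bar\lambda I$ and $0\preceq\Lambda_1\preceq\bar\lambda I$. The $\xi_i$ have a common density with mean zero and identity covariance, and $(\mathbb E|u'\xi_i|^p)^{1/p}\le\kappa$ for all unit vectors $u$.

This is AF's Assumption 3 with the variance function of their Appendix A.1, together with bounds that do not depend on $K$. We fix $p>8$, $\bar\lambda\ge1$ and $\kappa>\kappa_p$, where $\kappa_p$ is the $L_p$ norm of a standard normal. Let $\mathcal P$ contain all distributions of the data that satisfy Assumption 2, with arbitrary treatment effects. Let $\mathcal G\subset\mathcal P$ contain those with Gaussian $\xi_i$.

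A *band* is any data-dependent product of intervals $\mathcal C=\prod_{s=1}^K\mathcal C_s$. Its width $|\mathcal C|$ is the average length of these intervals. A sequence of bands is *valid* at level $1-\alpha\in(0,1)$ if
$$\liminf\ \inf_{P\in\mathcal P}P[\bar{\boldsymbol\alpha}\in\mathcal C]\ge1-\alpha .$$
Limits are taken as $N_0,K\to\infty$. Constants $c,C>0$ depend only on the quantities held fixed in the assumptions, and may change between occurrences. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the spectral norm.

## 3 Estimator

Let $\bar V$ and $\bar W$ denote averages over the controls. The DID estimator is $\hat{\boldsymbol\alpha}=N_1^{-1}\sum_{j\le N_1}V_j-\bar V$, so
$$\hat{\boldsymbol\alpha}-\bar{\boldsymbol\alpha}=e_0-\bar W,\qquad e_0=N_1^{-1}\sum_{j\le N_1}W_j .$$

Two bands serve as benchmarks. The *oracle band* is $\hat{\boldsymbol\alpha}\pm q(P)$, where $q(P)$ is the $1-\alpha$ quantile of $\|e_0\|_\infty$. On $\mathcal G$, Sudakov's inequality, a union bound and Gaussian concentration give $q(P)\asymp\sqrt{\log K}$.

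The *Markov band* is $\hat{\boldsymbol\alpha}\pm2\kappa\sqrt{2\bar\lambda}\,(K/\alpha)^{1/p}$. It is valid because each coordinate of $e_0-\bar W$ has $L_p$ norm at most $2\kappa\sqrt{2\bar\lambda}$. Its width makes no use of the data.

## 4 Lower bound

The controls reveal $\xi$ only through the matrices $H(z)$ with $z\in\mathcal Z$. We place a large non-Gaussian shock in directions that all these matrices send away from the coordinate axes, while $H(Z_1)$ does not. A random rotation then hides the shock from the controls.

Several ingredients come from earlier work. Hidden non-Gaussian directions appear in Diakonikolas, Kane and Stewart (2017), and rotation-averaged covariance alternatives in Onatski, Moreira and Hallin (2013). The duality between matching moments and polynomial approximation is used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Fanizza, O'Donnell and Wadhwa (2026) combine Haar rotations with moment matching for quantum spectrum estimation. The difficulty specific to bands is that the coordinate axes are known and must be correlated with the rotated directions. We deal with it by an exact expansion of the power of an arbitrary test (Lemma 2).

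**Proposition 1.** *Suppose Assumption 1 holds, $Z_1\notin\mathcal Z$, and $K\ge2^{20}N_0$. There is a constant $C_1$ such that, with*
$$w_K=K^{1/p}\exp\left(-C_1\frac{\log K}{\log(K/N_0)}\right),$$
*every sequence of bands and every $\epsilon>0$ satisfy*
$$\inf_{P\in\mathcal P}P[\bar{\boldsymbol\alpha}\in\mathcal C]\ \le\ \sup_{P\in\mathcal G}P\big[|\mathcal C|\ge\epsilon w_K\big]+\epsilon+o(1).$$

**Proof.** See Appendix B.1. ∎

In particular, a band whose width is $o_p(w_K)$ uniformly over $\mathcal G$ has worst-case coverage tending to zero.

**Remark 1.** The bound holds even if $\Lambda_0$ and the eigenvalues of $\Lambda_1$ are known. It concerns the average length of the intervals, so data-driven centers and horizon-specific widths do not help. Since a common adoption date is a special case of staggered adoption, it also limits procedures for AF's general setting.

**Remark 2.** The condition on sizes cannot simply be removed. Suppose each treated size is shared by a fixed fraction of the controls. Form disjoint groups of controls with the same sizes as the treated group, and let $V^{(b)}$ be the average of $V_i$ in group $b=0,1,\dots$. Then $N_1^{-1}\sum_{j\le N_1}V_j-V^{(0)}-\bar{\boldsymbol\alpha}$ and the differences $V^{(2b-1)}-V^{(2b)}$ are iid. Ranking their sup norms gives a valid band for every $K$, with width $O_p(\sqrt{\log K})$ on $\mathcal G$.

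## 5 Inference method

We now show that Proposition 1 identifies the right order for the threshold. Like AF, we transport control residuals to the treated sizes. We replace their plug-in transport matrix with a bias-corrected one. Taylor corrections of this kind are studied by Koltchinskii and Li (2023) and, in U-statistic form, by Chang and Kuchibhotla (2026). We prove the version we need as Lemma 3. Our pilot estimator is a standard median of means (Lugosi and Mendelson, 2019).

**Assumption 3 (Variation in sizes).** There are distinct $z_1,z_2\in\mathcal Z$, each of which is the size of at least $\pi N_0$ controls, for a fixed $\pi>0$.

Define $\chi_j$ by $1/Z_j=\chi_j/z_1+(1-\chi_j)/z_2$. For a block-diagonal matrix $S=\operatorname{diag}(S_1,S_2)$, let
$$U_j(S)=\big(\chi_jS_1+(1-\chi_j)S_2\big)^{1/2}S_1^{-1/2}.$$
At $\boldsymbol\Sigma=\operatorname{diag}(\Sigma(z_1),\Sigma(z_2))$, this equals the transport matrix $U_j=H(Z_j)H(z_1)^{-1}$. Set $m=\lfloor\pi N_0/(N_1+4)\rfloor$ and $J=\lceil\log_2N_0\rceil$, and choose a tolerance $\tau$.

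1. Form $2m$ disjoint quadruples of controls, each with two units of size $z_1$ and two of size $z_2$. In each quadruple, let $D_l$ be the difference of the two $V_i$ of size $z_l$, divided by $\sqrt2$. Put $X=\operatorname{diag}(D_1D_1',D_2D_2')$, so that $\mathbb EX=\boldsymbol\Sigma$.

2. Split the first $m$ quadruples into $32K$ blocks of size $\lfloor m/(32K)\rfloor$. Take a $1/4$-net of the unit sphere with at most $9^K$ points. For $u$ in the net, let $M_l(u)$ be the median of the block averages of $(u'D_l)^2$. Let $\tilde\Sigma_l$ minimize $\max_u|u'Su-M_l(u)|$ over symmetric $S$. Put $\tilde{\boldsymbol\Sigma}=\operatorname{diag}(\tilde\Sigma_1,\tilde\Sigma_2)$ and $\tilde U_j=U_j(\tilde{\boldsymbol\Sigma})$. If a matrix under a square root is not positive definite, report the Markov band.

3. With the other $m$ quadruples, compute
$$\hat U_j=\tilde U_j+\sum_{k=1}^J\binom mk^{-1}\sum_{i_1<\dots<i_k}\frac1{k!}\,\mathrm D^kU_j(\tilde{\boldsymbol\Sigma})\big[X_{i_1}-\tilde{\boldsymbol\Sigma},\dots,X_{i_k}-\tilde{\boldsymbol\Sigma}\big].$$
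If a row of $\hat U_j$ is farther than $\tau$ from the same row of $\tilde U_j$, replace it by the latter. Call the result $\check U_j$.

4. From the unused controls of size $z_1$, form $m$ disjoint groups $(i(b,1),\dots,i(b,N_1))$. Compute
$$\hat e_b=N_1^{-1}\sum_j\check U_j\big(V_{i(b,j)}-\bar V\big).$$

5. Report $\mathcal C=\hat{\boldsymbol\alpha}\pm(\hat q+2\tau)$, where $\hat q$ is the empirical $1-\alpha$ quantile of the $\|\hat e_b\|_\infty$.

**Proposition 2.** *Suppose Assumptions 1 and 3 hold. There are constants $c,C$ such that, if $K\le cN_0$ and $\sqrt{K/N_0}\le\tau\le1$, this band satisfies*
$$\inf_{P\in\mathcal P}P[\bar{\boldsymbol\alpha}\in\mathcal C]\ge1-\alpha-\frac{CK}{N_0\tau^2}-o(1),$$
$$\inf_{P\in\mathcal G}P\big[|\mathcal C|\le2q(P)(1+C\tau+o(1))\big]\to1.$$

**Proof.** See Appendix B.2. ∎

**Remark 3.** The procedure is meant to establish attainability. We do not claim that it is fast to compute, or that AF's plug-in band has the same range of validity. We have not optimized the constants or located an exact critical value of $K/N_0$.

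The following corollary puts the two propositions together.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold and $Z_1\notin\mathcal Z$. Fix $\alpha\in(0,1)$ and $\delta>0$. There are positive constants $c_\alpha$, $C_\delta$ and $c_{\alpha,\delta}$ such that:*

*(a) If $K/N_0\to0$, some valid band has width at most $2q(P)(1+o_p(1))$ uniformly over $\mathcal G$.*

*(b) If $K\le c_\alpha N_0$, some valid band has width $O_p(\sqrt{\log K})$ uniformly over $\mathcal G$.*

*(c) If $K\ge C_\delta N_0$, every valid band has $\liminf\sup_{\mathcal G}P[|\mathcal C|\ge K^{1/p-\delta}]\ge1-\alpha$.*

*(d) If $K\ge N_0^{1+\delta}$, every valid band has $\liminf\sup_{\mathcal G}P[|\mathcal C|\ge c_{\alpha,\delta}K^{1/p}]\ge(1-\alpha)/2$. The Markov band is then rate optimal, even when judged only at Gaussian distributions.*

**Proof.** See Appendix B.3. ∎

## Appendix A. Models for the lower bound

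In both appendices, $n=N_0$ and $K$ is sufficiently large. We denote coordinate vectors by $\iota_b$, and put $h_z(\lambda)=\sqrt{1+\lambda/z}$.

### A.1 A direction visible only at the treated size

**Lemma 1.** *Suppose $Z_1\notin\mathcal Z$. For $r\ge1$, let $R=|\mathcal Z|(r+1)+2$. There are a symmetric $R\times R$ matrix $M$ with spectrum in $[1/2,1]$ and unit vectors $a,v$ such that*
$$a'M^kh_z(M)v=0\quad(0\le k\le r,\ z\in\mathcal Z),\qquad \vartheta:=a'h_{Z_1}(M)v\ge e^{-Cr}.$$

**Proof.** Let $\mathcal I=[1/2,1]$ and $\mathcal Z^+=\mathcal Z\cup\{Z_1\}$. Consider $F=\sum_{z\in\mathcal Z^+}p_zh_z$, where $p_{Z_1}=1$ and the other $p_z$ are real polynomials of degree at most $r$. Put $\delta=\sup_{\mathcal I}|F|$ and $Q=\max_z\sup_{\mathcal I}|p_z|\ge1$. We first show that $\delta\ge e^{-Cr}$.

For each $z\in\mathcal Z^+$, fix a loop based in $\mathcal I$ that winds once around the branch point $-z$ and zero times around the others. Cover it by a finite chain of discs avoiding all branch points, starting and ending with $\{|\lambda-3/4|<1/2\}$. Analytic continuation along this chain turns $F$ into $F-2p_zh_z$.

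Bernstein's lemma on the growth of polynomials bounds every continuation of $F$ on these discs by $C^rQ$. Apply the two-constants theorem in the first disc slit along $\mathcal I$, and then along the chain (see Ransford, 1995, for both tools). This gives $t\in(0,1)$, depending only on the sizes, such that
$$\sup_{\mathcal I}|F-2p_zh_z|\le\delta^t(C^rQ)^{1-t}.$$
The right side is at least $\delta$, and $h_z\ge1$ on $\mathcal I$. Hence $\sup_{\mathcal I}|p_z|\le\delta^t(C^rQ)^{1-t}$. Maximizing over $z$ gives $\delta\ge C^{-r(1-t)/t}$, as claimed.

By the Hahn–Banach theorem, there is a signed measure on $\mathcal I$ of total variation one that annihilates each $\lambda^kh_z$ ($k\le r$, $z\in\mathcal Z$) and integrates $h_{Z_1}$ to at least $e^{-Cr}$. By Carathéodory's theorem, these $R-1$ integrals are reproduced by a measure $\sum_{l=1}^R\sigma_l\pi_l\delta_{\lambda_l}$, with signs $\sigma_l$ and probabilities $\pi_l$. Take $M=\operatorname{diag}(\lambda_l)$, $a_l=\sqrt{\pi_l}$ and $v_l=\sigma_l\sqrt{\pi_l}$. ∎

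### A.2 Two families of distributions

Suppose $K\ge2^{20}n$, and set
$$\ell=\frac{\log K}{\log(K/n)}\in[1,\log K],\qquad \nu=\frac14-\frac2p>0,\qquad r=\lceil5\ell/\nu\rceil .$$
Take $R,M,a,v$ from Lemma 1, and change basis so that $a$ is a coordinate vector. Put
$$d=\lfloor K/(2R)\rfloor,\qquad L=\min\{1,\kappa/\kappa_p-1\}\,d^{1/p}.$$

Write $\mathbb R^K=\mathcal A\oplus\mathbb R^{K'}$, where $\mathcal A=\mathbb R^R\otimes\mathbb R^d$ and $K'\ge K/2$. We call the last $K'$ coordinates *idle*, and the $d$ coordinates $a\otimes\iota_b$ *marked*. Let $O$ be Haar distributed on the group of orthogonal matrices that fix every marked coordinate vector. Given $O$, both families have
$$\Lambda_0=I,\qquad\Lambda_1=O\big((M\otimes I_d)\oplus0\big)O'.$$

In the *Gaussian family*, $\xi\sim N(0,I)$. In the *shock family*,
$$\xi=O\Big[\big(I-\tfrac{L^2}{d}\Pi\big)^{1/2}g+Lg_0\,(v\otimes\iota_B)\Big],\qquad\Pi=(vv'\otimes I_d)\oplus0.$$
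Here $g\sim N(0,I)$, $g_0\sim N(0,1)$ and the label $B\sim\operatorname{Uniform}\{1,\dots,d\}$ are independent, and are drawn anew for each unit.

This $\xi$ has a density, mean zero and identity covariance. The vectors $v\otimes\iota_b$ are orthonormal, so Minkowski's inequality bounds the $L_p$ norm of $u'\xi$ by $\kappa_p(1+Ld^{-1/p})\le\kappa$ for unit $u$. Both families therefore satisfy Assumption 2 for every $O$.

**Lemma 2.** *After averaging over $O$, the total variation distance between the joint laws of the control errors in the two families tends to zero.*

**Proof.** Index the controls by $1,\dots,n$, and condition on their labels. Put
$$v_i=h_{Z_i}(M)v,\qquad\beta_{ib}=\mathbf 1\{B_i=b\}-1/d,$$
$$\Delta_i=L^2v_iv_i'\otimes\operatorname{diag}(\beta_{i1},\dots,\beta_{id}),\qquad\Omega_i=Z_i^{-1}M\otimes I_d+s\Delta_i\quad(0\le s\le1).$$
Then $|v_i|^2\le2$ and $\operatorname{tr}\Delta_i=0$. Also, $\Omega_i$ is positive definite on $\mathcal A$ because $L^2/d\to0$.

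We can write $W_i=O(f_i+\varepsilon_i)$, with independent $\varepsilon_i\sim N(0,I_K)$ and $f_i\sim N(0,\Omega_i)$, the latter supported on $\mathcal A$. The Gaussian family has $s=0$, and the shock family has $s=1$.

Let $\phi$ be a test function with $|\phi|\le1$. Averaging over $O$, we may assume that $\phi$ is invariant under the group. Then $\Psi(x)=\mathbb E\phi(x+\varepsilon)$, for $x=(x_1,\dots,x_n)$, is invariant and has bounded derivatives of all orders. We will bound $\frac{d}{ds}\mathbb E\Psi(f)$ in mean absolute value over the labels, uniformly in $s$ and $\phi$.

*Step 1: derivatives in idle coordinates.* Let $\partial_{i,j}$ denote differentiation in coordinate $j$ of $x_i$, and let $\nabla_i$ be the gradient in $x_i$. For $x\in\mathcal A^n$ and distinct idle coordinates $j_1,\dots,j_k$, define
$$\mathcal T_k[(i_1,i_1'),\dots,(i_k,i_k')]=\prod_{l=1}^k\partial_{i_l,j_l}\partial_{i_l',j_l}\,\Psi(x).$$
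Permutations of the idle coordinates belong to the group and fix $x$. So $\mathcal T_k$ does not depend on the choice of the $j_l$, and it is symmetric in its $k$ pairs.

Write $\varepsilon_{\cdot j}=(\varepsilon_{1j},\dots,\varepsilon_{nj})'$. For each set $\mathcal J$ of $k$ idle coordinates, let
$$Y_{\mathcal J}=\Big\langle\mathcal T_k,\ \bigotimes_{j\in\mathcal J}(\varepsilon_{\cdot j}\varepsilon_{\cdot j}'-I_n)\Big\rangle .$$
These variables are orthogonal, with $\mathbb EY_{\mathcal J}^2=2^k\|\mathcal T_k\|_F^2$. Gaussian integration by parts gives $\mathbb E[\phi(x+\varepsilon)Y_{\mathcal J}]=\|\mathcal T_k\|_F^2$. Bessel's inequality therefore yields, for $k\le K/4$,
$$\|\mathcal T_k\|_F^2\le2^k\binom{K'}k^{-1}\le k!\,(8/K)^k.\tag{1}$$

Now let $u\in\mathcal A$ be orthogonal to the marked coordinates, and let $j$ be an idle coordinate other than $j_1,\dots,j_k$. Denote by $\Psi_k$ the derivative defining an entry of $\mathcal T_k$, viewed as a function on the whole space. It is invariant under rotations of the plane spanned by $u$ and $\iota_j$, so
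$$\sum_{i'}x_{i'j}\,u'\nabla_{i'}\Psi_k=\sum_{i'}(u'x_{i'})\,\partial_{i',j}\Psi_k .$$
Differentiating in $x_{ij}$ and evaluating on $\mathcal A^n$ gives
$$u'\nabla_i\mathcal T_k[\,\cdot\,]=\sum_{i'}(u'x_{i'})\,\mathcal T_{k+1}[\,\cdot\,,(i,i')],\tag{2}$$
where $\mathcal T_0=\Psi$.

*Step 2: an exact expansion.* Let $\Gamma(i_1,\dots,i_k)=\Delta_{i_1}\Omega_{i_2}\cdots\Omega_{i_k}$. Each $\Omega_i$ is a multiple of $M\otimes I_d$ plus a matrix with range in $v_i\otimes\mathbb R^d$. The range of $\Gamma(i_1,\dots,i_k)'$ thus lies in
$$\operatorname{span}\{M^lh_z(M)v:\ l\le k-1,\ z\in\mathcal Z\}\otimes\mathbb R^d .$$
By Lemma 1, this space is orthogonal to the marked coordinates when $k\le r+1$, so (2) applies to its elements.

With $\mathcal T$ evaluated at $f$, define
$$\mathsf{Cyc}_k=\mathbb E\sum_{i_1,\dots,i_k}\operatorname{tr}\Gamma(i_1,\dots,i_k)\ \mathcal T_k[(i_k,i_1),(i_1,i_2),\dots,(i_{k-1},i_k)],$$
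$$\mathsf{Path}_k=\mathbb E\sum_{i_0,\dots,i_{k+1}}f_{i_0}'\Gamma(i_1,\dots,i_k)f_{i_{k+1}}\ \mathcal T_{k+1}[(i_0,i_1),\dots,(i_k,i_{k+1})].$$

Gaussian interpolation gives $2\frac d{ds}\mathbb E\Psi(f)=\sum_i\mathbb E\,\nabla_i'\Delta_i\nabla_i\Psi(f)$. By (2),
$$\Delta_i\nabla_i\Psi=\sum_{i_0}\mathcal T_1[(i_0,i)]\,\Delta_ix_{i_0}.$$
Taking the divergence in $x_i$ and using (2) again shows that $2\frac d{ds}\mathbb E\Psi(f)=\mathsf{Cyc}_1+\mathsf{Path}_1$.

In $\mathsf{Path}_k$, integrate by parts in the factor $f_{i_{k+1}}$. This appends $\Omega_{i_{k+1}}$ to $\Gamma$. The derivative can fall on $f_{i_0}$, which requires $i_0=i_{k+1}$ and produces $\mathsf{Cyc}_{k+1}$. Otherwise it falls on $\mathcal T_{k+1}$, in the direction $\Gamma(i_1,\dots,i_{k+1})'f_{i_0}$, and (2) produces $\mathsf{Path}_{k+1}$. Since $\mathsf{Cyc}_1=0$, iteration gives
$$2\frac d{ds}\mathbb E\Psi(f)=\sum_{k=2}^r\mathsf{Cyc}_k+\mathsf{Path}_r.\tag{3}$$

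*Step 3: counting walks.* For a sequence of indices, let $\omega$ be the product of the factorials of their multiplicities. Let $\rho$ be the length of the sequence minus its number of distinct entries.

Consider a multiset of $k$ directed edges, with multiplicities $m_e$ and out-degrees $d_i^+$. It corresponds to $k!/\prod m_e!$ equal entries of $\mathcal T_k$. A walk with these edges is determined by its starting point and the order in which it uses the outgoing edges at each vertex. So there are at most $k\prod d_i^+!/\prod m_e!$ such walks, and each has $\omega(i_0,\dots,i_{k-1})=\prod d_i^+!$. By (1),
$$\sum_{i_0,\dots,i_k}\frac{\mathcal T_k[(i_0,i_1),\dots,(i_{k-1},i_k)]^2}{\omega(i_0,\dots,i_{k-1})}\le\frac{k}{k!}\|\mathcal T_k\|_F^2\le k(8/K)^k.\tag{4}$$
Moreover, for any $\psi\ge1$,
$$\sum_{i_1,\dots,i_k}\omega\,\psi^\rho\le(n+2k\psi)^k.\tag{5}$$
To see this, append the indices one at a time. New indices contribute a total factor of at most $n$. An index already seen $l\ge1$ times contributes $(l+1)\psi\le2l\psi$.

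*Step 4: averaging over labels.* Set $\psi=L^4\sqrt d$ and $\delta_K=L^4/\sqrt d$. Since $p>8$, we have $\delta_K\to0$. Expanding the factors $\Omega_i$ gives
$$\Gamma(i_1,\dots,i_k)=\sum_{S}s^{|S|-1}L^{2|S|}\,N_S\otimes\operatorname{diag}\Big(\prod_{l\in S}\beta_{i_lb}\Big)_{b\le d}.$$
The sum is over $S\subseteq\{1,\dots,k\}$ containing $1$. Each $N_S$ has rank at most one and norm at most $2^k$. The nuclear norm of term $S$ is therefore at most $2^k\Xi_S$, where
$$\Xi_S=L^{2|S|}\sum_b\prod_{l\in S}|\beta_{i_lb}| .$$

The term $S=\{1\}$ has trace zero, and $\Xi_{\{1\}}\le2L^2$. Suppose instead that $|S|\ge2$, and that $(i_l)_{l\in S}$ has $h$ distinct entries, so that $|S|-h\le\rho$. We have $|\beta_{ib}|\le1$, $\mathbb E\beta_{ib}^2\le1/d$, and $\mathbb E|\beta_{ib}\beta_{ib'}|\le3/d^2$ for $b\ne b'$. Independence of the labels gives
$$\mathbb E\,\Xi_S^2\le L^{4|S|}\big(d^{1-h}+3^hd^{2-2h}\big)\le4^kL^{4|S|}d^{1-h}\le4^k\delta_K\psi^\rho .$$
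For the last step, if $h=1$ then $L^{4|S|}\le\delta_K\psi^{|S|-1}$. If $h\ge2$ then $L^{4|S|}d^{1-h}\le\delta_K^2L^{4(|S|-h)}$. Summing over $S$ by Minkowski's inequality,
$$\mathbb E(\operatorname{tr}\Gamma)^2\le64^k\delta_K\psi^\rho,\qquad\mathbb E\|\Gamma\|^2\le64^kL^4\psi^\rho.\tag{6}$$

*Step 5: conclusion.* Put $\zeta=512(n+2r\psi)/K$. Apply the Cauchy–Schwarz inequality with weights $\omega$, and use (4)–(6). Averaging over the labels,
$$\mathbb E\,\mathsf{Cyc}_k^2\le k\,\delta_K\,\zeta^k .$$
For the path term, we also use $\omega(i_0,\dots,i_r)\le(r+1)\,\omega(i_1,\dots,i_r)$. Given the labels, $\mathbb E|f_i|^4\le3(\operatorname{tr}\Omega_i)^2\le3K^2$. Hence
$$\mathbb E\,\mathsf{Path}_r^2\le24(r+1)^2n^2KL^4\zeta^r\le K^4\zeta^r .$$

Finally, $\psi\le K^{1-2\nu}$, $r=O(\log K)$, and $n/K=K^{-1/\ell}\le2^{-20}$. So $\zeta\le1/2$ and
$$\zeta\le\tfrac12K^{-1/(2\ell)}+\tfrac12K^{-\nu}\le K^{-\nu/\ell},$$
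which implies $\zeta^r\le K^{-5}$. Integrating (3) over $s$ bounds the total variation distance by $C\sqrt{\delta_K}+K^{-1/2}\to0$. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Proposition 1

Set all fixed effects and pre-treatment errors to zero, so that the data consist of the $V_i$. Draw the errors from one of the two families of Appendix A.2, with random $O$. Independently, draw the $\boldsymbol\alpha_j$ iid from $N(0,\varsigma^2I)$. Call the resulting mixtures $\mathbb P_0$ (Gaussian family) and $\mathbb P_1$ (shock family).

For fixed $n$ and $K$, as $\varsigma\to\infty$, the treated observations $V_j=\boldsymbol\alpha_j+W_j$ approach, in total variation, $N(0,\varsigma^2I)$ vectors independent of $O$ and of all the variables that generate the errors. Choose $\varsigma$ so large that this approximation costs $o(1)$. We may then treat $(V_j)_{j\le N_1}$ as independent in this way, with target $\bar{\boldsymbol\alpha}=N_1^{-1}\sum_j(V_j-W_j)$.

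Under $\mathbb P_1$, let $B$ and $g_0$ be the label and shock of treated unit 1. They are independent of the band. Because $O$ fixes the marked coordinates, coordinate $a\otimes\iota_B$ of $\bar{\boldsymbol\alpha}$ equals $-\sigma g_0$ plus a term independent of $g_0$, where $\sigma=L\vartheta/N_1$.

Given everything except $g_0$, this coordinate is covered with probability at most the length of its interval divided by $\sigma$. Averaging over $B$, the conditional coverage probability is at most $K|\mathcal C|/(d\sigma)$.

We have $d\ge K/(3R)$, $\vartheta\ge e^{-Cr}$ and $r,R\le C\ell$, with $\ell\ge1$. Thus $d\sigma/K\ge K^{1/p}e^{-C_1\ell}=w_K$ for a suitable $C_1$. It follows that
$$\mathbb P_1[\bar{\boldsymbol\alpha}\in\mathcal C]\le\mathbb P_1[|\mathcal C|\ge\epsilon w_K]+\epsilon+o(1)\le\mathbb P_0[|\mathcal C|\ge\epsilon w_K]+\epsilon+o(1),$$
where the second inequality uses Lemma 2. Since $\mathbb P_1$ is a mixture over $\mathcal P$ and $\mathbb P_0$ is a mixture over $\mathcal G$, the proposition follows. ∎

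### B.2 Proof of Proposition 2

All bounds below are uniform over $\mathcal P$, and $m\asymp n$.

*Pilot.* For unit $u$, the variance of $(u'D_l)^2$ is at most $C$. By Chebyshev's inequality, each block average is within $C\sqrt{K/n}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median misses this range with probability at most $e^{-4K}$. The spectral norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form over the net. Hence the event
$$\mathcal E=\{\|\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le C\sqrt{K/n}\}$$
has probability at least $1-2\cdot9^Ke^{-4K}\to1$.

For complex matrices $S$ with Hermitian part at least $I/2$, the formula $S^{-1/2}=\frac2\pi\int_0^\infty(S+t^2I)^{-1}dt$ defines a holomorphic function of norm at most $\sqrt2$, and $S^{1/2}=SS^{-1/2}$. Since $\Sigma(z)\succeq I$, there is a constant $\varrho>0$ such that each $U_j(\cdot)$ is holomorphic and bounded by $C$ on the complex ball of radius $5\varrho$ around $\boldsymbol\Sigma$. For small $c$, the event $\mathcal E$ implies
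$$\|\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\varrho,\qquad\|\tilde U_j-U_j\|\le C\sqrt{K/n}.$$

**Lemma 3.** *If $c$ is small enough, then on $\mathcal E$ and conditionally on the pilot,*
$$\mathbb E\big[(x'(\hat U_j-U_j)y)^2\big]\le C|x|^2|y|^2/n\qquad\text{for all }x,y\in\mathbb R^K.$$

**Proof.** Take unit vectors $x,y$. Let $\Phi$ be the degree-$J$ Taylor polynomial of $x'U_j(\cdot)y$ at $\tilde{\boldsymbol\Sigma}$. Cauchy's estimates on the ball of radius $4\varrho$ around $\tilde{\boldsymbol\Sigma}$ give
$$|\Phi(\boldsymbol\Sigma)-x'U_jy|\le C4^{-J}\le C/n .$$
They also give $|\Phi|\le C$ on the complex ball of radius $\varrho$ around $\boldsymbol\Sigma$.

Write $\Phi(\boldsymbol\Sigma+E)=\sum_kQ_k[E,\dots,E]$, with $Q_k$ symmetric and multilinear. Then $|Q_k[E,\dots,E]|\le C(\|E\|/\varrho)^k$. Differentiating at $G$ in direction $E$, with Cauchy's estimate on a circle of radius $\|G\|/\|E\|$, gives
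$$|Q_k[G,\dots,G,E]|\le C^k\|G\|^{k-1}\|E\|/k.\tag{7}$$

Put $\bar X_i=X_i-\boldsymbol\Sigma$. By multilinearity,
$$x'\hat U_jy-\Phi(\boldsymbol\Sigma)=\sum_{k=1}^J\binom mk^{-1}\sum_{i_1<\dots<i_k}Q_k[\bar X_{i_1},\dots,\bar X_{i_k}].$$
The summands are centered and mutually orthogonal, so the variance is $\sum_k\binom mk^{-1}\mathbb EQ_k[\bar X_1,\dots,\bar X_k]^2$.

Let $G=(G_1+\mathrm iG_2)/\sqrt2$, where $G_1,G_2$ are centered Gaussian matrices with the covariance of $\bar X_1$, independent of each other and of the data. Wick's formula gives
$$(k-1)!\ \mathbb EQ_k[\bar X_1,\dots,\bar X_k]^2=\mathbb E\big|Q_k[G,\dots,G,\bar X_1]\big|^2 .$$

A real linear functional of norm one on the symmetric block-diagonal matrices has the form $E\mapsto\sum_lc_lu_l'Eu_l$, where $\sum|c_l|\le1$ and each unit vector $u_l$ lies in one block. Its value at $\bar X_1$ thus has variance at most $C$. Applying this to the real and imaginary parts of the functional in (7), the right side above is at most $C^kk^{-2}\,\mathbb E\|G\|^{2(k-1)}$.

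Each $u'Gu$, for a unit vector $u$ in one block, is Gaussian with variance at most $C$. A union bound over the net gives $\mathbb E\|G\|^{2l}\le(C(K+l))^l$. Finally, $\binom mk^{-1}\le k!(2/m)^k$ for $k\le J\le m/2$. The variance is therefore at most
$$\frac Cm\sum_{k=1}^J\Big(\frac{C(K+J)}m\Big)^{k-1}\le\frac Cn$$
when $c$ is small. ∎

*Coverage.* Work on $\mathcal E$. By Lemma 3, any given row of $\hat U_j-\tilde U_j$ has expected squared norm at most $CK/n$. That row is replaced with probability at most $CK/(n\tau^2)$. By construction, every row of $\check U_j-U_j$ has norm at most $C\tau$.

Let $e_b=N_1^{-1}\sum_jU_jW_{i(b,j)}$. By Assumption 2, $e_0,e_1,\dots,e_m$ are iid. Let $s$ be a coordinate at which $|e_{b,s}|$ is largest. Both $s$ and the $W_{i(b,j)}$ are independent of the quadruples. Unless row $s$ of some $\hat U_j$ was replaced,
$$|\hat e_{b,s}-e_{b,s}|\le\max_j\big|\iota_s'(\hat U_j-U_j)W_{i(b,j)}\big|+C|\bar W| .$$
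We have $\mathbb E|W_i|^2\le CK$ and $\mathbb E|\bar W|^2\le CK/n$. Lemma 3 and Markov's inequality then yield
$$P\big[\|\hat e_b\|_\infty<\|e_b\|_\infty-\tau\big]\le\frac{CK}{n\tau^2}+o(1).\tag{8}$$
Only one coordinate is involved, so no union bound over horizons is needed.

Let $F$ be the distribution function of $\|e_0\|_\infty$, and let $F_m$ be the empirical distribution function of the $\|e_b\|_\infty$. Then $F_m(\hat q+\tau)$ is at least $1-\alpha$ minus the fraction of groups for which the event in (8) occurs. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\sup|F_m-F|=o(1)$. Since $e_0$ is independent of the controls,
$$P[\bar{\boldsymbol\alpha}\in\mathcal C]\ge\mathbb EF(\hat q+\tau)-P[|\bar W|>\tau]-o(1)\ge1-\alpha-\frac{CK}{n\tau^2}-o(1).$$

*Width.* Let $P\in\mathcal G$. Given the quadruples, on $\mathcal E$, each coordinate of $N_1^{-1}\sum_j(\check U_j-U_j)W_{i(b,j)}$ is centered Gaussian with standard deviation at most $C\tau$. Also $P[|\bar W|>\tau\sqrt{\log K}]\le C/\log K$. Hence
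$$\|\hat e_b-e_b\|_\infty\le C\tau\sqrt{\log K}$$
for all but an $o_p(1)$ fraction of the groups.

With probability tending to one, $\hat q$ is thus at most the $1-\alpha/2$ quantile of $F$ plus $C\tau\sqrt{\log K}$. By Gaussian concentration, that quantile is $q(P)+O(1)$. Since $q(P)\asymp\sqrt{\log K}$, we obtain $\hat q+2\tau\le q(P)(1+C\tau+o(1))$. ∎

### B.3 Proof of Corollary 1

For (a), apply Proposition 2 with $\tau=(K/N_0)^{1/4}$.

For (b), apply it with $\tau=1$ and nominal level $1-\alpha/2$, taking $c_\alpha=\min\{c,\alpha/(2C)\}$.

For (c), take $C_\delta=\max\{2^{20},e^{2C_1/\delta}\}$. Then $w_K\ge K^{1/p-\delta/2}$, so $\epsilon w_K\ge K^{1/p-\delta}$ eventually for every fixed $\epsilon>0$. Apply Proposition 1 and let $\epsilon\to0$.

For (d), $\log K/\log(K/N_0)\le(1+\delta)/\delta$, so $w_K\ge e^{-C_1(1+\delta)/\delta}K^{1/p}$. Apply Proposition 1 with $\epsilon=(1-\alpha)/2$. ∎
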